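# ACCELERATING CONVERGENCE FOR NEARLY DEGENERATE OPTIMIZATION PROBLEMS: A DICHOTOMY IN EVALUATION COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We characterize the constrained optimization problems near which fast convergence can be guaranteed for all small perturbations of the data. The data are infinitely differentiable on a box, methods are deterministic, and only evaluations of the data are counted. The error $e_k$ is the distance from the best of the first $k+1$ points to the set of global solutions. There are exactly two possibilities. If all nearby problems have finitely many limiting solutions (limits of approximate solutions of perturbed problems), then one method achieves $e_k\le\exp(-q^k)$, $q>1$, for all large $k$, uniformly over the feasible problems in a neighborhood. Otherwise every method has $e_k\ge 1/(k\ln k)$ infinitely often on some arbitrarily close feasible problem. The fast method solves polynomial model subproblems globally. For equality constraints of corank one under second-order sufficiency, we determine which second-order data guarantee the first alternative locally: apart from a condition on the constraint curvature, the dividing line lies between Lagrange multipliers critical of order 1 and of higher order. For equality constraints of any corank, the first alternative holds for every member of a generic compact finite-parameter family.

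**Key words:** constrained optimization; nearly degenerate constraints; critical Lagrange multiplier; order of criticality; superlinear convergence; evaluation complexity; semialgebraic set.

**AMS subject classifications:** 49M15, 65K05, 90C30, 90C31, 90C60.

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. If the constraint Jacobian loses rank at a solution, Newton-type methods tend to approach a critical Lagrange multiplier, and then converge only linearly [8, Section 7.1].

Izmailov [6] turned this behavior to advantage. He treated a Jacobian of rank $l-1$ and a multiplier critical of order 1, under a 2-regularity condition. From suitable starting points, linesearch sequential quadratic programming (SQP) then ends up taking full Newton steps, which asymptotically halve the error. A much better approximation is therefore obtained by extrapolation, that is, by doubling the step. Criticality of higher order was left open.

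A small change of the data can remove the benefit of extrapolation while leaving the slow phase of the iteration in place. Take $f(x)=x^2$ and $h(x)=x^2-\sigma^2$, and start at $x^0>\sigma\ge0$. For any stepsizes in $(0,1]$, SQP gives $x^{k+1}\ge x^k/2$, and the extrapolated point is $\sigma^2/x^k$. For $\sigma=0$ this point is the solution. For $\sigma>0$, neither point is within $\varepsilon=\sigma/2$ of a solution while $x^k>2\sigma$. The worst case over this family thus costs about $\log_2(1/\varepsilon)$ iterations, although each member is solved either exactly or at an ultimately quadratic rate.

This leads to the question studied here: for which problems is there any method that is fast on all nearby problems?

Most results on acceleration concern one fixed problem, with constants depending on it. Examples are stabilized SQP near noncritical multipliers [7], deflation [11], Newton-like methods under Hölderian error bounds [10], and the recent superlinear endgame for isolated roots of corank one [9]. Uniformity under perturbations is classical at strongly regular solutions [3]. Nearly singular equations with a one-dimensional null space are treated in [4, 5], and bounds of order $\ln\ln(1/\varepsilon)$ are known for polynomial systems given by their coefficients [15]. These results do not cover smooth perturbations of the problems in [6], whose Lagrange systems have two-dimensional null spaces and nonisolated solutions. We know of no earlier condition that is both necessary and sufficient.

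Theorem 3.1 gives such a condition for smooth problems on a box. It concerns global solutions, deterministic methods, and the error of the best point found after a given number of evaluations. The condition is that all nearby problems have finitely many *limiting solutions*; these are just the solutions whenever the optimal value is stable.

- If the condition holds, $O(\ln\ln(1/\varepsilon))$ evaluations give accuracy $\varepsilon$, with one constant for all feasible problems in a neighborhood.
- If it fails, no method converges even R-linearly on all nearby feasible problems.

In particular, if some method converges linearly on each nearby feasible problem separately, then another converges superlinearly on all of them uniformly. No constraint qualification, second-order condition, or existence of multipliers is assumed.

Theorem 4.1 applies this to the setting of [6], under second-order sufficiency and a condition on the constraint curvature. If the relevant multipliers are critical of order at most 1, then $2\log_{5/4}\ln(1/\varepsilon)+O(1)$ evaluations of derivatives up to order four suffice for all nearby problems. If one of them has higher order, then some problem with the same first and second derivatives at the solution falls on the slow side.

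The method attaining the upper bounds is not an SQP method. Its subproblems involve polynomials of higher degree and are solved globally, and this work is not counted. The lower bounds hold whatever subproblems a method solves.

On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm and $B(c,\rho)$ is a closed ball. Distances between values of the data are measured in $\|\cdot\|_\infty$. A set is $\delta$-separated if its distinct points are at least $\delta$ apart. The length of an interval $I$ is $|I|$.

Section 2 sets up the model and states the algorithm. Section 3 proves the dichotomy. Section 4 applies it to critical multipliers and to parametric families, and Section 5 lists what remains open.

## 2 Preliminaries

Fix a closed box $X\subset\mathbb R^n$ with nonempty interior, scaled to have diameter at most 1, and a nonempty closed semialgebraic set $K\subset\mathbb R^l$. A *problem* is a mapping $P=(f,h)\in C^\infty(X,\mathbb R^{1+l})$, standing for

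$$\text{minimize } f(x)\quad\text{subject to } h(x)\in K,\ x\in X. \tag{2.1}$$

The local study of (1.1) corresponds to $K=\{0\}$ and a small box around the solution. Other choices of $K$ give inequality, complementarity, and semidefinite constraints.

Let $\|P\|_r$ be the largest absolute value on $X$ of the partial derivatives of orders $0,\dots,r$ of the components of $P$. A *neighborhood* of $\bar P$ is a set containing $\{P:\|P-\bar P\|_r<\eta\}$ for some integer $r\ge1$ and some $\eta>0$.

Write $v(P)$ for the optimal value, equal to $+\infty$ if $P$ is infeasible, and $S(P)$ for the solution set. Put

$$S_\varepsilon(P)=\{x\in X:\operatorname{dist}(h(x),K)\le\varepsilon,\ f(x)\le v(P)+\varepsilon\}.$$

For real $\tau$ let $W_\tau=(-\infty,\tau]\times K$. We say that $P$ *avoids* $W_\tau$ if $P(X)\cap W_\tau=\emptyset$. This is equivalent to $v(P)>\tau$, and it persists under perturbations that are small in $\|\cdot\|_0$.

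Let $v^+(P)$ be the infimum, over the neighborhoods $U$ of $P$, of $\sup_{Q\in U}v(Q)$. The set of *limiting solutions* of $P$ is

$$R(P)=\{x\in X:h(x)\in K,\ f(x)\le v^+(P)\}.$$

It consists of the limits of points of $S_\varepsilon(Q)$ as $Q\to P$ and $\varepsilon\to0$. It contains $S(P)$, and equals it if $v^+(P)=v(P)$.

Suppose that $K=\{0\}$, that $z$ is a feasible point in the relative interior of a face of $X$ (possibly $X$ itself), and that the derivative of $h$ along this face is onto at $z$. Nearby problems then have feasible points near $z$, so

$$v^+(P)\le f(z). \tag{2.2}$$

A *method* is a deterministic rule producing $x^0,x^1,\ldots\in X$, where $x^{k+1}$ depends on $P$ only through its germs at $x^0,\dots,x^k$. Thus derivatives of every order may be used, and the rule may be tailored to the nominal problem $\bar P$. Trial points and extrapolated points count as members of the sequence. For feasible $P$, the error is

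$$e_k(P)=\min_{0\le i\le k}\operatorname{dist}(x^i,S(P)).$$

We use three standard facts about semialgebraic families [2]. The members of a family of subsets of $\mathbb R$ have a bounded number of connected components. A family of nonempty sets admits a semialgebraic selection. The members of a family of functions of one variable are analytic outside a bounded number of points.

The following consequence is familiar from the work of Yomdin and Gromov. The device of applying such facts to Taylor polynomials of smooth mappings is also due to Yomdin; see [18].

**Lemma 2.1** *Given a semialgebraic family of bounded vector functions $u$ on bounded intervals $I$, and an integer $m$, there is $C$ with the following property. Each member has a subinterval of length at least $|I|/C$ on which every component $u_a$ is analytic, has constant sign (possibly zero), and satisfies*

$$|u_a^{(j)}|\le C|I|^{-j}\sup_I|u_a|,\qquad j=0,\dots,m.$$

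**Proof.** Delete a bounded number of points so that, on each remaining interval, the components are analytic and their derivatives of orders $0,\dots,m+1$ have constant signs. On any subinterval $J$ of such an interval, $|u_a^{(j)}|$ is monotone for $j\le m$. By the mean value theorem, for $j\ge1$ it is at most $6|J|^{-1}\sup_J|u_a^{(j-1)}|$ on the middle third of $J$. Start with the longest interval and pass to the middle third $m$ times. ∎

The algorithm below minimizes over everything that is compatible with the information collected so far. This principle goes back to Piyavskii [14].

**Algorithm 2.1** Choose $x^0\in X$, an integer $d\ge1$, a number $M>0$, and radii $\delta_k\ge0$. Set $k=0$.

1. Compute the Taylor polynomial $T_k$ of degree $d$ of $P$ at $x^k$.

2. Find a global solution $(x,w)$, breaking ties lexicographically, of
$$\begin{array}{ll}\text{minimize}& w_0\\ \text{subject to}& x\in X,\quad w=(w_0,w')\in\mathbb R\times K,\\ &\|w-T_i(x)\|_\infty\le M\|x-x^i\|^{d+1},\quad \|x-x^i\|\ge\delta_k,\quad i=0,\dots,k.\end{array}\tag{2.3}$$
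Set $x^{k+1}=x$. If (2.3) is infeasible, set $x^{k+1}=x^k$.

3. Replace $k$ by $k+1$ and return to Step 1.

We require that, for the Taylor polynomial $T$ of degree $d$ at any $z\in X$,

$$\|P(x)-T(x)\|_\infty\le M\|x-z\|^{d+1}\qquad\forall x\in X. \tag{2.4}$$

One value of $M$ serves for all problems with a given bound on $\|P\|_{d+1}$.

## 3 Uniform acceleration and its impossibility

Section 3.1 shows that a bound on the number of limiting solutions yields a uniform superlinear rate. Section 3.2 shows that, without such a bound, some nearby problem has a whole arc of limiting solutions, in which a solution can be hidden from any method. Section 3.3 combines the two.

### 3.1 Behavior when the number of limiting solutions is bounded

**Lemma 3.1** *Let $N,r\ge1$ and $\eta_0>0$. Suppose that every problem with $\|P-\bar P\|_r<\eta_0$ has at most $N$ limiting solutions.*

*Then there is $\eta>0$ such that every problem with $\|P-\bar P\|_r<\eta$ has the following property:*

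$$\text{for each }\delta>0,\text{ every }\delta\text{-separated subset of }S_{\eta\delta^r}(P)\text{ has at most }N\text{ points.}\tag{3.1}$$

**Proof.** Fix a smooth $\varphi:\mathbb R^n\to[0,1]$ with $\varphi(0)=1$, supported in the interior of $B(0,1/2)$. Suppose that $z^0,\dots,z^N\in S_\varepsilon(P)$ are $\delta$-separated, where $\varepsilon=\eta\delta^r$. Then $\delta\le1$.

Set $\tau=\min\{v(P)-\varepsilon,\max_Xf\}$. Then $P$ avoids $W_\tau$, and there are vectors $a^i$ with $\|a^i\|_\infty\le2\varepsilon$ and $P(z^i)+a^i\in W_\tau$. The mappings

$$E_i(x)=\varphi((x-z^i)/\delta)\,a^i$$

have disjoint supports and satisfy $\|E_i\|_r\le C\eta$, where $C$ depends only on $\varphi$ and $r$.

Let $s_i\in(0,1]$ be the smallest $s\ge0$ for which $P+sE_i$ does not avoid $W_\tau$, and put $Q_t=P+t\sum_is_iE_i$. For $0\le t<1$ the problem $Q_t$ avoids $W_\tau$, so $v^+(Q_1)\ge\tau$. On the other hand, $Q_1$ takes a value in $W_\tau$ on each of the $N+1$ supports. Hence $Q_1$ has at least $N+1$ limiting solutions. This is impossible if $(1+C)\eta\le\eta_0$. ∎

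Bounding the number of evaluations by packing numbers of near-optimal sets is standard in global optimization; see, e.g., [1]. Under (3.1) the scales in this argument can be taken to decrease doubly exponentially.

**Proposition 3.1** *Let $P$ satisfy (3.1) and (2.4) with $d\ge r$, and put $\theta=(d+1)/r$. There is $C$, depending only on $n,N,r,\eta,d,M$, such that with*

$$\nu(\varepsilon)=N\log_\theta\ln(1/\varepsilon)+C,\qquad 0<\varepsilon<1/e,$$

*Algorithm 2.1 has the following properties for every $x^0\in X$.*

*(a) If $\delta_k\equiv\varepsilon$ and $k>\nu(\varepsilon)$, then every solution of $P$ is within $\varepsilon$ of one of $x^0,\dots,x^k$.*

*(b) If $\delta_k\equiv0$, then for some $k\le\nu(\varepsilon)$ one of two things happens. Either (2.3) is infeasible, and then so is $P$; or $x^{k+1}$ is within $\varepsilon$ of an earlier iterate, and then $x^{k+1}\in S_{2M\varepsilon^{d+1}}(P)$.*

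*(c) If $\delta_k=\exp(-q^{2k})$ with $1<q<\theta^{1/(4N)}$, and $P$ is feasible, then $e_k(P)\le\exp(-q^k)$ for all $k\ge k_0$, where $k_0$ depends only on $C,N,\theta,q$.*

**Proof.** Put $\rho_{k+1}=\min_{i\le k}\|x^{k+1}-x^i\|$. Call $x^{k+1}$ *good* if (2.3) is feasible and its optimal value is at most $v(P)$. For a good iterate, use the constraint of (2.3) that belongs to the nearest $x^i$. Together with (2.4) it gives $\|P(x^{k+1})-w\|_\infty\le2M\rho_{k+1}^{d+1}$. Hence

$$x^{k+1}\in S_{2M\rho_{k+1}^{d+1}}(P). \tag{3.2}$$

Let $\gamma=\max\{1,(2M/\eta)^{1/r}\}$, so that $2Mt^{d+1}\le\eta(\gamma t^\theta)^r$ for all $t>0$. The good iterates with $\rho_k\in[\gamma t^\theta,t]$ are $\gamma t^\theta$-separated. By (3.1) and (3.2) there are at most $N$ of them.

Define $t_0=e^{-1}\gamma^{-1/(\theta-1)}$ and $t_{j+1}=\gamma t_j^\theta$. Then $t_j=\gamma^{-1/(\theta-1)}\exp(-\theta^j)$, so $\lceil\log_\theta\ln(1/\varepsilon)\rceil$ of the intervals $[t_{j+1},t_j]$ cover $[\varepsilon,t_0]$. The iterates with $\rho_k>t_0$ form a $t_0$-separated subset of $X$, and their number is bounded in terms of $n$ and $t_0$. Thus, for a suitable $C$,

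$$\text{at most }\nu(\varepsilon)\text{ good iterates have }\rho_k\ge\varepsilon. \tag{3.3}$$

If a solution $x^*$ is at distance at least $\delta_k$ from $x^0,\dots,x^k$, then $(x^*,P(x^*))$ is feasible in (2.3). In that case $x^{k+1}$ is good and $\rho_{k+1}\ge\delta_k$. With (3.3), this proves (a).

For $\delta_k\equiv0$, problem (2.3) is a relaxation of (2.1). Every feasible subproblem then gives a good iterate, and (b) follows from (3.2) and (3.3).

For (c), let $m=\lceil k/2\rceil$ and suppose that $e_k(P)\ge\delta_m$. Then $x^{m+1},\dots,x^k$ are good, each at distance at least $\delta_k$ from its predecessors. So

$$k-m\le\nu(\delta_k)=2kN\log_\theta q+C.$$

This is false for large $k$, because $2N\log_\theta q<1/2$. For such $k$ we obtain $e_k(P)<\delta_m\le\exp(-q^k)$. ∎

**Remark 3.1** For small $\varepsilon$, item (a) needs only function values. Replace $T_i$ by the polynomial of degree at most $d$ that interpolates $P$ on a standard simplex grid in $X$, with vertex $x^i$ and size $\varepsilon$. For $\|x-x^i\|\ge\varepsilon$ the two polynomials differ by at most a constant times $M\varepsilon^{d+1}(\|x-x^i\|/\varepsilon)^d$. So (2.4) holds at these points with a larger $M$, and the proof of (a) uses no other points. Each iteration then costs $\binom{n+d}{d}$ evaluations.

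### 3.2 Behavior when the number of limiting solutions is unbounded

Throughout this subsection we assume that

$$\text{the number of limiting solutions is unbounded on every neighborhood of }\bar P. \tag{3.4}$$

Fix $r\ge1$ and $\eta\in(0,1)$, and set

$$p=4r+2,\qquad D=5p+3.$$

We want a problem that avoids some $W_\tau$ and can be pushed to touch it along a whole arc. Replacing the data by a Taylor polynomial does not achieve this, since an arbitrarily small change of degenerate constraints can create feasible points with much lower objective value. We therefore approach $W_\tau$ in stages, without ever meeting it.

Given $\tau$ and a polynomial mapping $Q^0$, a *configuration of size $\rho$* is a triple $(Q,c,I)$, consisting of a problem, a point of $X$, and an interval of length $\rho^2$, such that:

- $Q$ avoids $W_\tau$;
- on $X\cap B(c,3\rho)$, the difference $Q-Q^0$ is a polynomial of degree at most $D$;
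- for every $y\in I$ there is $x\in X\cap B(c,\rho)$ with $x_1=y$ and $\operatorname{dist}(Q(x),W_\tau)\le\rho^p$.

**Lemma 3.2** *For every $\bar\rho>0$ there exist $\tau$, a polynomial mapping $Q^0$ with $\|Q^0-\bar P\|_{D+1}<\eta$, and, after renumbering the coordinates, a configuration $(Q^0,c,I)$ of size at most $\bar\rho$.*

**Proof.** Let $m$ be a large integer. By (3.4), there are a problem $P$ with $\|P-\bar P\|_{D+1}<\eta$ and a set $Z_0\subset R(P)$ of $2\cdot4^{nm}$ points. Put $\tau_0=\max_{Z_0}f$. Then $\tau_0\le v^+(P)$ and $P(Z_0)\subset W_{\tau_0}$.

Given $Z_i$, let $\Delta_i$ be its diameter in $\|\cdot\|_\infty$. Divide a cube of edge $\Delta_i$ containing $Z_i$ into $4^n$ equal cubes, and let $Z_{i+1}$ be the part of $Z_i$ in a most populated one. The set $Z_m$ has at least two points. Take $c\in Z_m$, and let $z^i\in Z_i$ maximize $t_i=\|z^i-c\|_\infty$. Since $\Delta_i/2\le t_i\le\Delta_i$, we have

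$$0<t_{i+1}\le t_i/2,\qquad t_i\le4^{-i}.$$

Among the indices $i\ge m/2$, at least $m/(4n)$ have the norm $t_i$ attained in the same coordinate and with the same sign. After renumbering, $z^i_1-c_1=\sigma t_i$ for these indices, with a fixed $\sigma=\pm1$.

Let $T$ be the Taylor polynomial of degree $D$ of $P$ at $c$. Its error is at most $C_0\|x-c\|_\infty^{D+1}$, where $C_0$ depends only on $\bar P$ and $D$. All the selected $t_i$ belong to the set

$$\{t>0:\ \exists x\in X,\ \ \sigma(x_1-c_1)=\|x-c\|_\infty=t,\ \ \operatorname{dist}(T(x),W_{\tau_0})\le C_0t^{D+1}\}.$$

This set is a member of a semialgebraic family that does not depend on $m$. For large $m$, two of the selected $t_i$ therefore lie in the same component. Hence the set contains an interval $[t/2,t]$ with $0<t\le2^{-m}$. At the corresponding points $x$,

$$\operatorname{dist}(P(x),W_{\tau_0})\le2C_0t^{D+1}.$$

Put $\rho=\sqrt n\,t$ and $\tau=\tau_0-\rho^p/4$. For large $m$ we have $\rho\le\bar\rho$, $\rho^2\le t/2$, and $2C_0t^{D+1}\le\rho^p/2$. Since $v^+(P)>\tau$, there are problems arbitrarily close to $P$ that avoid $W_\tau$. Approximating one of them, we obtain a polynomial mapping $Q^0$ that avoids $W_\tau$ and satisfies

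$$\|Q^0-P\|_0\le\rho^p/4,\qquad\|Q^0-\bar P\|_{D+1}<\eta.$$

Any interval $I\subset c_1+\sigma[t/2,t]$ of length $\rho^2$ completes the configuration. ∎

**Lemma 3.3** *For every integer $D'\ge D$ there is $\rho(D')>0$, independent of $\tau$ and $Q^0$, with the following property. Let $(Q,c,I)$ be a configuration of size $\rho\le\rho(D')$. Let $T$ be a polynomial mapping of degree at most $D'$ with $\|Q-T\|_\infty\le\rho^D$ on $X\cap B(c,3\rho)$. Then one of the following holds.*

*(a) The same problem $Q$ has a configuration of size at most $\rho/2$.*

*(b) Some problem $Q'$ with $\|Q'-Q\|_r\le\rho$ has a configuration of size at most $\rho/2$. If moreover $T=Q$ on $X\cap B(c,3\rho)$, then there are a smooth mapping $E$ with $\|E\|_r\le\rho$ and a closed interval $J$ of positive length such that*

$$\|E(x)\|_\infty\le\operatorname{dist}(Q(x),W_\tau)\qquad\forall x\in X, \tag{3.5}$$

$$\text{for each }y\in J\text{ there is }x\in X\text{ with }x_1=y\text{ and }Q(x)+E(x)\in W_\tau. \tag{3.6}$$

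**Proof.** Below, $C$ denotes constants that depend only on $D'$, $r$, $X$, and $K$, and $\rho$ is small in terms of them.

For $y\in I$, let $x(y)$ minimize

$$\operatorname{dist}(T(x),W_\tau)+\rho^{p-2}\|x-c\|^2\quad\text{over }x\in X\cap B(c,3\rho),\ x_1=y.$$

Let $\mu(y)$ be the minimal value. The definition of a configuration gives $\mu(y)\le3\rho^p$, and so $\|x(y)-c\|\le2\rho$.

Put $\beta(y)=\operatorname{dist}(T(x(y)),W_\tau)$. Choose $u(y)$ with $\|u(y)\|_\infty=1$ and $T(x(y))+\beta(y)u(y)\in W_\tau$. These choices can be made semialgebraically in $y$ and in all parameters, namely $\tau,c,\rho,I$, and the coefficients of $T$. For $x_1\in I$ define

$$b(x)=\mu(x_1)-\rho^{p-2}\|x-c\|^2,\qquad G(x)=b(x)u(x_1).$$

By construction,

$$b(x)\le\operatorname{dist}(T(x),W_\tau)\qquad\text{for }x\in X\cap B(c,3\rho),\ x_1\in I, \tag{3.7}$$

$$b(x(y))=\beta(y)\le3\rho^p,\qquad T(x(y))+G(x(y))\in W_\tau. \tag{3.8}$$

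Apply Lemma 2.1 to the vector function $(x(\cdot)-c,\ \mu,\ u,\ \beta-\rho^{p+1})$. We obtain an interval $I'\subset I$, of length at least $\rho^2/C$, on which these functions are analytic, $\beta-\rho^{p+1}$ has constant sign, and $\|x'(y)\|\le C/\rho$. Moreover, for $x\in B(c,3\rho)$ with $x_1\in I'$,

$$\text{the derivatives of }G\text{ of order }j\le D+1\text{ are bounded by }C\rho^{p-2j}. \tag{3.9}$$

Let $y'$ be the midpoint of $I'$, and let $c'=x(y')$. For $\rho'>0$, let $J$ be the closed interval of length $\rho'^2$ centered at $y'$. If $\rho'/\rho$ is small enough in terms of $C$, then

$$J\subset I',\qquad x(J)\subset B(c',\rho'),\qquad B(c',3\rho')\subset B(c,3\rho). \tag{3.10}$$

*Case 1: $\beta\le\rho^{p+1}$ on $I'$.* Then $\operatorname{dist}(Q(x(y)),W_\tau)\le2\rho^{p+1}$ on $I'$. Take $\rho'=\rho(2\rho)^{1/p}$. By (3.10), $(Q,c',J)$ is a configuration of size $\rho'$, and (a) holds.

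*Case 2: $\beta>\rho^{p+1}$ on $I'$.* Every $x\in B(c',\rho^4)$ lies in $B(c,3\rho)$, has $x_1\in I'$, and satisfies $\|x-x(x_1)\|\le C\rho^3$. Consequently

$$\|G(x)\|_\infty=b(x)\ge\beta(x_1)-C\rho^{p+2}\ge\rho^{p+1}/2\qquad\text{on }B(c',\rho^4). \tag{3.11}$$

Take a smooth $\chi:\mathbb R^n\to[0,1]$ supported in the interior of $B(c',\rho^4)$ and equal to 1 on $B(c',\rho^4/2)$, whose derivatives of order $j\le r$ are bounded by $C\rho^{-4j}$. Let $\widetilde G$ be the Taylor polynomial of degree $D$ of $G$ at $c'$. By (3.9),

$$\|G-\widetilde G\|_\infty\le C\rho^{p+2D+2}\le\rho^D\quad\text{on }B(c',\rho^4),$$

$$\max\{\|\chi G\|_r,\ \|\chi\widetilde G\|_r\}\le C\rho^{p-4r}\le\rho.$$

Define

$$Q'=Q+(1-\rho^{4p+1})\chi\widetilde G,\qquad\rho'=\rho^5.$$

Outside $B(c',\rho^4)$ we have $Q'=Q$. At points of $X$ in this ball, (3.7) and (3.11) give

$$\operatorname{dist}(Q'(x),W_\tau)\ge\rho^{4p+1}b(x)-2\rho^D\ge\tfrac12\rho^{5p+2}-2\rho^{5p+3}>0.$$

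So $Q'$ avoids $W_\tau$. Since $\chi=1$ on $B(c',3\rho')$, the difference $Q'-Q^0$ is a polynomial of degree at most $D$ on $X\cap B(c',3\rho')$. For $y\in J$, relations (3.8) and (3.10) give

$$\operatorname{dist}(Q'(x(y)),W_\tau)\le\rho^{4p+1}\beta(y)+2\rho^D\le\rho^{5p}=\rho'^p.$$

Thus $(Q',c',J)$ is a configuration of size $\rho'$.

Finally, if $T=Q$ on $X\cap B(c,3\rho)$, take $E=\chi G$. Then (3.5) follows from (3.7) and (3.11), and (3.6) follows from (3.8) and (3.10). ∎

**Proposition 3.2** *Under (3.4), for every $r\ge1$ and $\eta\in(0,1)$ there exist $\tau$, a problem $Q$ avoiding $W_\tau$, a smooth mapping $E$, and a closed interval $J$ of positive length such that, after renumbering the coordinates, (3.5) and (3.6) hold, and*

$$\|Q-\bar P\|_r+\|E\|_r<2\eta.$$

*The problem $Q+E$ has infinitely many limiting solutions.*

**Proof.** Choose $\bar\rho\le\min\{\eta/4,\rho(D)\}$ so small that the following holds for all $\rho\le\bar\rho$: if $\|Q^0-\bar P\|_{D+1}<1$, then the Taylor polynomial of degree $D$ of $Q^0$ at any $c\in X$ has error at most $\rho^D$ on $X\cap B(c,3\rho)$. Take $\tau$, $Q^0$, and a configuration from Lemma 3.2.

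Apply Lemma 3.3 repeatedly with $D'=D$. Each time, let $T$ be the Taylor polynomial of $Q^0$ at the current center plus the polynomial that represents $Q-Q^0$ there. The size is at least halved at each step, so the total change of the problem in $\|\cdot\|_r$ is at most $2\bar\rho$.

After finitely many steps the size is at most $\rho(D^*)$, where $D^*=\max\{D,\deg Q^0\}$. The current problem $Q$ is a polynomial of degree at most $D^*$ on $X\cap B(c,3\rho)$. From now on, apply Lemma 3.3 with $D'=D^*$ and with $T$ equal to this polynomial. Alternative (a) cannot occur forever, because it leaves $Q$ unchanged and $\min_X\operatorname{dist}(Q(\cdot),W_\tau)>0$. Its first failure provides $E$ and $J$, and the norm bound follows from $3\bar\rho<\eta$.

By (3.5), $Q+sE$ avoids $W_\tau$ for $0\le s<1$. Hence $v^+(Q+E)\ge\tau$, and all the points in (3.6) are limiting solutions of $Q+E$. ∎

The next proof is a resisting-oracle construction, as in [13], repeated at infinitely many scales in the spirit of [16].

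**Proposition 3.3** *Under (3.4), for every method, every neighborhood of $\bar P$ contains a feasible problem $P$ with $e_k(P)\ge1/(k\ln k)$ for infinitely many $k$.*

**Proof.** Choose $r$ and $\eta$ so that the neighborhood contains $\{P:\|P-\bar P\|_r<2\eta\}$, and apply Proposition 3.2. For smooth $\psi:\mathbb R\to[0,1]$ put

$$P_\psi(x)=Q(x)+(1-\psi(x_1))E(x).$$

This problem lies in the neighborhood if $\psi$ is small in $C^r$. By (3.5), $P_\psi(x)\notin W_\tau$ whenever $\psi(x_1)>0$. Suppose that $\psi$ has exactly one zero $y^*$, and that $y^*\in J$. Then $v(P_\psi)\le\tau$ by (3.6), and every solution of $P_\psi$ has $x_1=y^*$.

To construct $\psi$, put $\ell_0=|J|$ and choose integers $2\le k_0<k_1<\dots$ such that

$$\ell_{m+1}:=\frac{\ell_m}{3(k_m+2)}\ge\frac1{k_m\ln k_m}.$$

Fix smooth functions $\varphi_m:\mathbb R\to[0,1]$ supported in $(0,3\ell_{m+1})$ and equal to 1 on $[\ell_{m+1},2\ell_{m+1}]$. For a small $\sigma>0$, choose numbers $s_m$ decreasing strictly to zero with $s_m\|\varphi_m\|_{C^{r+m}}\le2^{-m}\sigma$.

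Start with $\psi_0\equiv s_0$ and $J_0=J$. Suppose that $\psi_m\ge s_m$ everywhere, with equality on an interval $J_m$ of length $\ell_m$. Let $x^0,\dots,x^{k_m}$ be the points generated for $P_{\psi_m}$. Divide $J_m$ into $k_m+2$ equal parts. The interior $(a_m,a_m+3\ell_{m+1})$ of some part contains none of the first coordinates of these points. Let $J_{m+1}$ be its closed middle third, and set

$$\psi_{m+1}=\psi_m-(s_m-s_{m+1})\varphi_m(\cdot-a_m).$$

The functions $\psi_m$ converge with all derivatives to a smooth $\psi\ge0$ with $\|\psi\|_{C^r}\le3\sigma$. Its only zero is the common point $y^*$ of the intervals $J_m$. The problems $P_\psi$ and $P_{\psi_m}$ have the same germs at $x^0,\dots,x^{k_m}$, so the method generates these points for $P_\psi$ as well. Their first coordinates are at distance at least $\ell_{m+1}$ from $y^*$. Hence $e_{k_m}(P_\psi)\ge\ell_{m+1}$ for every $m$. ∎

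### 3.3 Main result

**Theorem 3.1** *For every problem $\bar P\in C^\infty(X,\mathbb R^{1+l})$ the following statements are equivalent.*

*(a) Every problem in some neighborhood of $\bar P$ has finitely many limiting solutions.*

*(b) The number of limiting solutions is bounded on some neighborhood of $\bar P$.*

*(c) There are a method, a neighborhood of $\bar P$, and numbers $q>1$ and $k_0$ such that*
$$e_k(P)\le\exp(-q^k)$$
*for all $k\ge k_0$ and all feasible $P$ in the neighborhood.*

*(d) There are a method and a neighborhood of $\bar P$ such that each feasible $P$ in the neighborhood satisfies $e_k(P)<1/(k\ln k)$ for all $k$ beyond some index, which may depend on $P$.*

*If the bound in (b) is $N\ge1$ on a ball of the norm $\|\cdot\|_r$, then for every $d\ge r$ the conclusions of Proposition 3.1 hold on a neighborhood of $\bar P$, with common constants $M$ and $C$.*

**Proof.** Suppose that (b) holds. Lemma 3.1 gives (3.1), and (2.4) holds with a common $M$ on a ball of $\|\cdot\|_{d+1}$ around $\bar P$. Proposition 3.1 then gives the last assertion, and in particular (c). Evidently (b) implies (a), and (c) implies (d).

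If (b) fails, then (3.4) holds. In that case (a) fails by Proposition 3.2, and (d) fails by Proposition 3.3. ∎

## 4 Critical multipliers and parametric families

From now on $K=\{0\}$.

### 4.1 The role of the order of criticality

Let $\bar x$ be a stationary point of (1.1) with $C^\infty$ data. As in [6], assume that

$$\operatorname{rank}h'(\bar x)=l-1, \tag{4.1}$$

and let $l\le n$. For a multiplier $\lambda$, let $H(\lambda)$ be the quadratic form on $\ker h'(\bar x)$ given by the Hessian of $f+\langle\lambda,h\rangle$ at $\bar x$. The multiplier is critical if $H(\lambda)$ is singular, and its order of criticality is the nullity of $H(\lambda)$. Let $\zeta$ span $\ker(h'(\bar x))^\top$, and put

$$B[\xi,\xi]=\langle\zeta,h''(\bar x)[\xi,\xi]\rangle,\qquad\xi\in\ker h'(\bar x).$$

Consider two conditions.

**(A)** The form $B$ is definite or takes both signs.

**(B)** No multiplier with $H(\lambda)$ positive semidefinite is critical of order greater than 1.

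**Theorem 4.1** *Assume (4.1), and let $H(\widehat\lambda)$ be positive definite for some multiplier $\widehat\lambda$. Let $X$ be a sufficiently small cube centered at $\bar x$, and let $\bar P=(f,h)$.*

*(a) If (A) and (B) hold, then every problem close enough to $\bar P$ in $\|\cdot\|_4$ has at most two limiting solutions. Consequently, on a neighborhood of $\bar P$, Algorithm 2.1 with $d=4$, a suitable $M$, and $\delta_k\equiv\varepsilon$ comes within $\varepsilon$ of every solution in at most*
$$2\log_{5/4}\ln(1/\varepsilon)+C$$
*iterations, where $C$ is independent of the perturbation.*

*(b) If (A) or (B) fails, then the statements of Theorem 3.1 fail for some problem that has the same derivatives of orders $0,1,2$ at $\bar x$ as $\bar P$.*

**Proof.** *Reduction to one constraint.* Replace $f$ by $f+\langle\widehat\lambda,h\rangle$. By a nonsingular linear transformation, replace $h$ by $(h_0,g)$, where $g=\langle\zeta,h\rangle$ and $h_0'(\bar x)$ is onto $\mathbb R^{l-1}$. Applied to all problems, these operations preserve optimal values and limiting solutions.

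Near $\bar x$, the manifold $\{h_0=0\}$ is a graph over a ball $U$ centered at $0$ in $\ker h'(\bar x)$. The same holds for nearby problems, and the graphs converge in $C^4$ when the problems do. From now on $f$ and $g$ denote the restrictions to the graph, as functions of $z\in U$. For the nominal problem,

$$g(0)=0,\qquad f'(0)=g'(0)=0,\qquad f''(0)=A:=H(\widehat\lambda),\qquad g''(0)=B.$$

The forms $H(\cdot)$ are exactly the forms $A+\lambda B$ with real $\lambda$.

*Proof of (a).* Take $U$ so small that, for all nearby problems, $f$ is strongly convex on $U$, and $g''$ is definite on $U$ or takes both signs at each point of $U$, as $B$ does. Take $X$ so small that its feasible points lie on the graph over $U$. Call a feasible point *regular* if $g'\ne0$ there. Inequality (2.2) applies to the regular points in the interior of $X$.

We use the following observation. Let $g(z)=0$ and $g'(z)=0$, and let $u$ satisfy $g''(z)[u,u]=0$ and $g''(z)u\ne0$. The implicit function theorem, applied to $g(z+tw)/t^2$ at $(t,w)=(0,u)$, gives regular points $z+tu+o(t)$ for small $t$ of both signs. If $g''(z)$ takes both signs, such vectors $u$ span the whole space, as one sees by diagonalizing it.

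Suppose that a sequence of problems converges to $\bar P$ in $\|\cdot\|_4$, and that each has three distinct limiting solutions $z^1,z^2,z^3$. We suppress the index of the sequence and pass to subsequences freely.

*Step 1: the three points tend to $0$.* If $B$ is definite, then $0$ is the only feasible point of the nominal problem. Otherwise, regular points of the nominal problem accumulate at $0$, and each of them persists under perturbation. By (2.2), the upper limit of $v^+$ along the sequence is at most the nominal value $f(0)$. The claim follows because $0$ is the unique minimizer of the nominal $f$.

*Step 2: the three points are regular.* Suppose that $g'(z)=0$ at one of them. If $B$ is definite, then $z$ is the only feasible point, which is a contradiction. Otherwise, (2.2) gives $f(z)\le v^+\le f(z+tu+o(t))$ for all $u$ as in the observation. Hence $f'(z)=0$ and $v^+=f(z)$. By strong convexity $z$ is the only limiting solution, again a contradiction.

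By (2.2), each $z^a$ therefore has $f(z^a)=v^+$ and minimizes $f$ over the regular points in the interior of $X$. In particular, $f'(z^a)+\lambda^ag'(z^a)=0$ for some $\lambda^a$.

*Step 3: the multipliers have a common critical limit.* Fix $a$, and suppose that

$$(1,\lambda^a)/\|(1,\lambda^a)\|\to(\alpha,\beta),\qquad g'(z^a)/\|g'(z^a)\|\to\omega.$$

We adapt the classical argument for one quadratic constraint [12]. Let $\langle\omega,u\rangle\ne0$ and $B[u,u]\ne0$. The function $t\mapsto g(z^a+tu)$ has a second simple zero $t\ne0$, and this zero tends to $0$. The corresponding point is regular, so $f+\lambda^ag$ is at least as large there as at $z^a$. Taylor's formula gives $(\alpha A+\beta B)[u,u]\ge0$. Such $u$ are dense, so $\alpha A+\beta B$ is positive semidefinite.

The same expansion between $z^a$ and $z^b$ shows that this form vanishes at the limit $\xi$ of $(z^b-z^a)/\|z^b-z^a\|$. By (A), $\alpha\ne0$. Thus $\lambda^a\to\bar\lambda$, where $A+\bar\lambda B$ is positive semidefinite and, by (B), has kernel $\operatorname{span}\{\xi\}$. Since $A[\xi,\xi]>0$, we have $B[\xi,\xi]\ne0$ and $\bar\lambda=-A[\xi,\xi]/B[\xi,\xi]$. It follows that all three chords have the limiting direction $\pm\xi$, and that all three multipliers tend to the same $\bar\lambda$.

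*Step 4: interpolation.* The function $L(z,\lambda)=f(z)+\lambda g(z)$ has equal values and zero gradient at the three points $(z^a,\lambda^a)$. By Rolle's theorem, its third derivative along the segment joining two of them vanishes somewhere. With $(\Delta z,\Delta\lambda)$ the difference of the endpoints, this reads

$$(f+\lambda g)'''[\Delta z,\Delta z,\Delta z]+3\Delta\lambda\,g''[\Delta z,\Delta z]=0.$$

Since $B[\xi,\xi]\ne0$, we obtain $\Delta\lambda=O(\|\Delta z\|)$.

Number the points so that $t_a=\langle\xi,z^a\rangle$ increase, and put $\Delta=t_3-t_1$. Let $z(t)$ and $\lambda(t)$ be the quadratic interpolants of $z^a$ and $\lambda^a$ at the nodes $t_a$. The first divided differences of $z$ tend to $\xi$, and those of $\lambda$ are bounded. Hence, uniformly on $[t_1,t_3]$,

$$z\to0,\qquad\lambda\to\bar\lambda,\qquad z'\to\xi,\qquad\lambda'=O(1),\qquad\lambda''=O(1/\Delta).$$

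The constant vector $w=z''$ is orthogonal to $\xi$, because $\langle\xi,z(t)\rangle=t$.

The function $\gamma(t)=g(z(t))$ has three zeros, so $\gamma''=g''[z',z']+g'w$ vanishes somewhere. Since $g'\to0$ and $B[\xi,\xi]\ne0$, this forces $\|w\|\to\infty$. Also $\gamma'''=O(\|w\|)$, and therefore $\gamma''=O(\Delta\|w\|)$ on $[t_1,t_3]$.

The function $\phi(t)=L(z(t),\lambda(t))$ has equal values and zero derivative at the three nodes, so $\phi^{(4)}$ vanishes somewhere. However, uniformly on $[t_1,t_3]$,

$$\begin{aligned}\phi^{(4)}&=3(f''+\lambda g'')[w,w]+4\lambda'\gamma'''+6\lambda''\gamma''+O(\|w\|)\\&=3(A+\bar\lambda B)[w,w]+o(\|w\|^2).\end{aligned}$$

The right-hand side is eventually positive, because $A+\bar\lambda B$ is positive definite on $\xi^\perp$. This contradiction proves the first claim of (a). The second is Theorem 3.1 with $N=2$ and $r=d=4$.

*Proof of (b).* Add to the nominal data functions of $z$ of order $O(\|z\|^3)$ so that, on the graph,

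$$f=f(0)+\tfrac12A[z,z],\qquad g=\tfrac12B[z,z].$$

This leaves the derivatives of orders $0,1,2$ at $\bar x$ unchanged.

If (A) fails, then $B$ is semidefinite and singular. The feasible set is infinite, and adding an arbitrarily small constant of suitable sign to $g$ makes it empty. So $v^+=+\infty$, and there are infinitely many limiting solutions.

If (B) fails, then some $A+\lambda B$ is positive semidefinite with a kernel $V$ of dimension at least 2. Here $\lambda\ne0$, and $B=-A/\lambda$ is definite on $V$. Perturb the constraint to $g=\sigma$, where $\sigma$ is small and has the sign of $B$ on $V$. On the new feasible set,

$$f=f(0)-\lambda\sigma+\tfrac12(A+\lambda B)[z,z].$$

Every point of the ellipsoid $\{z\in V:B[z,z]=2\sigma\}$ is therefore a solution. In both cases statement (a) of Theorem 3.1 fails. ∎

Part (a) covers Example 3.3 of [6], where the full SQP step can be rejected arbitrarily close to the solution. There $B$ takes both signs, and the two critical multipliers have order 1.

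Theorem 3.1 concerns global solutions. The next example shows that criticality of order 2 can rule out uniform acceleration even if any stationary point is acceptable.

**Example 4.1** Let $n=2$, $l=1$, and $f(x)=h(x)=\|x\|^2$. Second-order sufficiency holds at $0$ for $\lambda>-1$, and $\bar\lambda=-1$ is critical of order 2. At $(0,-1)$ the Lagrange mapping $(2(1+\lambda)x,\|x\|^2)$ has zero derivative and is 2-regular in every direction $(\xi,\mu)$ with $\xi\ne0$ and $\mu\ne0$. So the convergence pattern behind extrapolation [6, Proposition 2.1] is present.

Fix a neighborhood of this problem, and replace $h$ by $\|x\|^2-\sigma^2$ with a small $\sigma>0$. Divide the range $[0,2\pi]$ of the polar angle $\vartheta$ into $m\ge4$ equal arcs. Let $H_i$ be a smooth function that rises from 0 to 1 strictly inside the $i$th arc. Let $\chi$ be a cutoff supported near $\sigma$, with $\chi(\sigma)=1$. Define $P_i$ by adding to $f$ the smooth function

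$$s\,\chi(\|x\|)\,(\vartheta-2\pi H_i(\vartheta)).$$

For small $s>0$, all $m$ problems lie in the neighborhood. All stationary points of $P_i$ lie in the $i$th arc of the circle $\|x\|=\sigma$.

An evaluation at a point with angle in the $j$th arc reveals at most whether $i<j$, $i=j$, or $i>j$. An adversary can discard the indices $j-1,j,j+1$ (modulo $m$) and keep the larger of the two remaining sides. This reduces $m'$ candidates to at least $(m'-3)/2$. After $\log_2m-O(1)$ evaluations some candidate $P_i$ remains, and its stationary points are at distance at least $\sigma\sin(2\pi/m)$ from all evaluation points.

Hence every method needs $\log_2(1/\varepsilon)-O(1)$ evaluations, in the worst case over the neighborhood, to come within $\varepsilon$ of a stationary point. In this sense the factor $1/2$ of the unaccelerated Newton method cannot be improved.

### 4.2 Generic families

Degenerate members cannot in general be removed from a parametric family by a small perturbation. Members on the slow side of Theorem 3.1 can.

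We use Tougeron's theorem that finite contact determinacy holds in general [17, Section 5]. It has the following consequence. For all positive integers $a,b,c$ there are an integer $m$ and a real algebraic set $\Sigma$, of codimension greater than $c$ in the space of $m$-jets of germs $(\mathbb R^a,0)\to(\mathbb R^b,0)$, with this property: if the jet of a smooth germ $F$ lies outside $\Sigma$, then $F'(x)$ is onto at every zero $x\ne0$ of $F$ near $0$.

**Theorem 4.2** *Let $\Omega\subset\mathbb R^s$ be compact, and let $(x,\omega)\mapsto P_\omega(x)$ be infinitely differentiable near $X\times\Omega$. There is $m=m(n,l,s)$ such that, for Lebesgue almost every polynomial mapping $\pi:\mathbb R^n\to\mathbb R^{1+l}$ of degree at most $m$, the statements of Theorem 3.1 hold for $P_\omega+\pi$ for every $\omega\in\Omega$.*

*For each such $\pi$, the conclusions of Proposition 3.1 hold for all these problems, with $N,r,d,M,C$ independent of $\omega$.*

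**Proof.** Consider the restrictions of $h$ and of $(f,h)$ to each face of $X$ of positive dimension. For each of them take the set $\Sigma$ corresponding to $c=n+s$, and let $m$ be the largest of the jet orders.

For fixed $(x,\omega)$, the jet at $x$ of such a restriction, with its value subtracted, is an affine surjective function of $\pi$. So the triples $(x,\omega,\pi)$ for which this jet lies in $\Sigma$ are contained in finitely many submanifolds of codimension greater than $n+s$. Their projections to the space of $\pi$ have measure zero. Fix $\pi$ outside these projections.

The sets $\Sigma$ are closed and the faces are compact. Hence every problem $P$ near a given $P_\omega+\pi$ also has all these jets outside $\Sigma$. On each face, the singular points of any fiber of $h$ or of $(f,h)$ then form a compact discrete set, which is finite.

Let $z\in R(P)$ lie in the relative interior of a face of positive dimension. If the derivative of $h$ along the face is not onto at $z$, then $z$ is a singular point of the fiber $\{h=0\}$. Otherwise, (2.2) shows that $f(z)=v^+(P)$ and that $z$ is a local solution on the face. Then $z$ is a singular point of the fiber $\{f=v^+(P),\ h=0\}$. Since $X$ has finitely many faces and vertices, $R(P)$ is finite, and Theorem 3.1 applies.

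Finally, cover the compact family by finitely many of the neighborhoods from Lemma 3.1. Since $X$ has diameter at most 1, property (3.1) persists when $N$ and $r$ are increased and $\eta$ is decreased. So it holds for the whole family with common constants. Take $d=r$. By compactness (2.4) holds with a common $M$, and Proposition 3.1 applies. ∎

## 5 Concluding remarks

For smooth problems on a box, with cost measured in evaluations, one qualitative property decides whether fast convergence to global solutions can be guaranteed for all small perturbations: the limiting solutions must remain finite in number. No constraint qualification or absence of critical multipliers is needed. In the corank-one setting of Theorem 4.1, criticality of order 1 is compatible with a uniform superlinear rate, whereas criticality of higher order can exclude it for every deterministic method.

Three questions remain open. The first is whether the bound of Theorem 4.1(a) can be attained by a method that solves only quadratic programs or linear systems; Algorithm 2.1 is not proposed as a practical solver. The second is to find a criterion like (A)–(B) for constraints of corank greater than one. The third is to characterize uniform acceleration when only a stationary point is sought, for which Example 4.1 gives one obstruction.

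## References

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. Advances in Neural Information Processing Systems 34 (2021).

[2] J. Bochnak, M. Coste, and M.-F. Roy. Real Algebraic Geometry. Springer, Berlin, 1998.

[3] A.L. Dontchev and R.T. Rockafellar. Implicit Functions and Solution Mappings. 2nd edition. Springer, New York, 2014.

[4] M. Giusti, G. Lecerf, B. Salvy, and J.-C. Yakoubsohn. On location and approximation of clusters of zeros: case of embedding dimension one. Found. Comput. Math. 7 (2007), 1–58.

[5] A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Rev. 27 (1985), 537–563.

[6] A.F. Izmailov. Accelerating convergence of a globalized sequential quadratic programming method to critical Lagrange multipliers. Comput. Optim. Appl. 80 (2021), 943–978. Numbering follows the preprint of May 9, 2021.

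[7] A.F. Izmailov and M.V. Solodov. Stabilized SQP revisited. Math. Program. 133 (2012), 93–120.

[8] A.F. Izmailov and M.V. Solodov. Newton-Type Methods for Optimization and Variational Problems. Springer, Cham, 2014.

[9] M. Karapetyants, V. Kolmogorov, and J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329, 2026.

[10] C.-p. Lee and S.J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[11] A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359 (2006), 111–122.

[12] J.J. Moré. Generalizations of the trust region problem. Optim. Methods Softw. 2 (1993), 189–209.

[13] A.S. Nemirovsky and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

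[14] S.A. Piyavskii. An algorithm for finding the absolute extremum of a function. USSR Comput. Math. Math. Phys. 12 (1972), no. 4, 57–67.

[15] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of systems of polynomials. SIAM J. Comput. 18 (1989), 350–370.

[16] K. Sikorski and G.M. Trojan. Asymptotic near optimality of the bisection method. Numer. Math. 57 (1990), 421–433.

[17] C.T.C. Wall. Finite determinacy of smooth map-germs. Bull. London Math. Soc. 13 (1981), 481–539.

[18] Y. Yomdin and G. Comte. Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer, Berlin, 2004.
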